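# Tight Speedup Limits for Proximal Stochastic Gradient in Partially Asynchronous Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter servers train regularized models by applying a proximal step whenever a stochastic gradient arrives. Existing speedup guarantees for this method assume that the arrival order is independent of the samples, which fails when some samples take longer to process than others. In this paper, we remove that assumption and determine, up to constant factors, the worst-case speedup on nonconvex problems. The answer depends on the regularizer. Among semialgebraic norms and cone constraints, adding workers to a block gives an unbounded speedup, uniformly in the regularization weight, *if and only if the regularizer is polyhedral*. In the polyhedral case, linear speedup lasts up to $\Theta(K^{1/4})$ workers per block, where $K$ is the total number of updates. In every other case, including the nuclear norm and the positive semidefinite cone, any number of workers can need the same order of rounds as one worker, whatever step sizes are used. For the group lasso with fixed weights, the limit is $\Theta(K^{1/8})$. In contrast, model parallelism with one worker per block retains linear speedup for every convex regularizer. Our upper bounds allow constant minibatches, inconsistent reads and unbounded gradients.

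## 1 Introduction

Regularized learning problems are commonly written as

$$\min_{x\in\mathbb R^d}\ \Psi(x):=f(x)+h(x),\qquad f(x)=\mathbb E_\xi[F(x;\xi)],\tag{1}$$

where $f$ is smooth and possibly nonconvex, and $h$ is a convex penalty or constraint. Typical choices of $h$ are the $\ell_1$ norm, the group lasso, the nuclear norm and the indicator of a cone.

When both the model and the dataset are large, $x$ is split into blocks held by different servers. Zhu and Niu (2018) proposed AsyB-ProxSGD for this setting. Each worker computes a stochastic gradient for one block at a possibly outdated model, and the server takes a proximal step on receiving it. They stated that a constant minibatch suffices for linear speedup with up to $O(K^{1/4})$ workers, for every convex $h$.

Their analysis, like later ones (Xu et al., 2022; Gao and Deng, 2023), treats each arriving gradient as a fresh unbiased sample. A real system does not enforce this. A sample is fresh when it is *drawn*, but the time at which its gradient *arrives* depends on the sample. Without a regularizer the damage is limited, since the sum of a set of gradients does not depend on their order. Proximal steps do not commute, so the effect of the order can accumulate.

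In this paper, we ask how many workers AsyB-ProxSGD can use when only its own synchronization rule is assumed. The answer for $p$ workers per block is as follows.

| Regularizer | Largest $p$ with linear speedup |
|---|---|
| Polyhedral, e.g., the $\ell_1$ norm | $\Theta(K^{1/4})$ |
| Group lasso with fixed weights | $\Theta(K^{1/8})$ |
| Any non-polyhedral semialgebraic cone constraint | $\Theta(1)$ |
| Any non-polyhedral semialgebraic norm, with unrestricted weight | $\Theta(1)$ |

Under the independence assumption, our analysis allows $p$ of order $K^{1/2}$ for every $h$. The distinctions in the table are therefore invisible under that assumption.

Our main contribution is the lower bound behind the last two rows. It holds for each such regularizer, on every sample path, for arbitrary step sizes and for any average of the iterates. The hard instance has only two samples, one of which is processed faster than the other. We complement it with upper bounds valid for every schedule. These also show that model parallelism is immune to the effect.

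## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

### 2.1 Stochastic Optimization Problems

The coordinates are partitioned into $M$ blocks $x_1,\dots,x_M$. Each block is a union of disjoint *groups* $I$, and $h(x)=\sum_I h_I(x_I)$ with every $h_I$ proper, closed and convex. One may always take the groups to be the blocks. For the $\ell_1$ norm one may take single coordinates.

**Assumption 1 (Lipschitz gradient).** The gradient $\nabla f$ is $L$-Lipschitz, and the initial point satisfies $\Psi(x^0)-\inf\Psi\le\Delta$.

**Assumption 2 (Unbiased gradient, bounded variance).** The estimator $G(x;\xi)$, typically $\nabla F(x;\xi)$, has mean $\nabla f(x)$. For all $x$ and $I$, we have $\mathbb E\|G_I(x;\xi)-\nabla_If(x)\|^2\le\sigma_I^2$, where $\sum_I\sigma_I^2\le\sigma^2$.

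In the upper bounds, $\xi$ may be a minibatch of any fixed size. The lower bounds use single samples.

A convex function is *sublinear* if it is positively homogeneous. Norms and indicators of convex cones are examples. It is *polyhedral* or *semialgebraic* if its epigraph is.

### 2.2 Proximal Gradient Descent

Let $\mathrm{prox}_{\eta h}(x)=\arg\min_y\{h(y)+\|y-x\|^2/(2\eta)\}$. We measure stationarity by the gradient mapping

$$P(x):=L\big(x-\mathrm{prox}_{h/L}(x-\nabla f(x)/L)\big).$$

The next quantity describes how a proximal recursion reacts to a change in its inputs.

**Definition 1 (Order sensitivity).** Consider two recursions $x^k=\mathrm{prox}_{\eta h}(x^{k-1}+a_k)$ and $\bar x^k=\mathrm{prox}_{\eta h}(\bar x^{k-1}+\bar a_k)$ with $x^0=\bar x^0$, and put $e_k=\sum_{i\le k}(a_i-\bar a_i)$. Then $\kappa(h)\in[1,\infty]$ is the least number such that

$$\|x^k-\bar x^k\|\le\kappa(h)\max_{i\le k}\|e_i\|$$

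for all $\eta>0$, all $k$ and all such recursions.

Clearly $\kappa(\lambda h)=\kappa(h)$ for $\lambda>0$. Lemma 2 shows that $\kappa(h)<\infty$ for polyhedral $h$, and that $\kappa(h)\le2$ for every convex function of one variable.

## 3 AsyB-ProxSGD with Sample-Dependent Timing

Each block has one server and $p$ workers. Thus $M$ measures model parallelism and $p$ measures data parallelism. The staleness parameter is $T\ge0$, and we write $\tau=T+1$.

> **Algorithm 1: AsyB-ProxSGD (Zhu and Niu, 2018)**
>
> **Server $j$**, on receiving $G_j$, sets $x_j\leftarrow\mathrm{prox}_{\eta h_j}(x_j-\eta G_j)$.
>
> **Each worker of block $j$**, for $t=0,1,\dots$:
> 1. Wait until all workers have finished their iterations numbered below $t-T$.
> 2. Pull a model $\hat x$ from the servers.
> 3. Draw a fresh sample $\xi$ and push $G_j(\hat x;\xi)$ to server $j$.

We call one iteration of one worker a *job*, with *number* $t$. A job *starts* when its sample is drawn and *commits* when the server applies it. In between it is *pending*. Each worker has at most one pending job.

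## 4 Convergence Analysis

### 4.1 Assumptions and Metrics

From a global perspective, an execution is a sequence of start and commit events. Let $S_t$ be the first moment at which all jobs numbered below $t$ have committed. For $t\le0$, this is the initial moment.

**Assumption 3 (Partial asynchrony).** A job numbered $t$ starts after $S_{t-T}$. Each block of its pulled model is a value held by the corresponding server at some moment between $S_{t-T}$ and the start. Subject to these rules, a scheduler chooses each event and each pulled model as an arbitrary function of the past, including all samples already drawn. Each new sample is independent of the past.

We call an execution *order-preserving* if $p=1$, or if every start is immediately followed by its commit. The second case expresses the usual independence assumption, and it still allows stale and inconsistent reads.

Our lower bounds use uniform samples $\xi\in\{+1,-1\}$ and the *sorted schedule*. In round $t$, all workers pull the same current model. Each server then commits the gradients with $\xi=+1$ before those with $\xi=-1$, with the servers taking turns. This schedule satisfies Assumption 3 for every $T\ge0$.

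Let $x^k$ be the model after $k$ commits. We count $K=pMR$ commits as $R$ *rounds*, and use the metric

$$\mathcal E_K:=\frac1K\sum_{k=1}^K\mathbb E\|P(x^k)\|^2 .$$

For a class $\mathcal H$ of regularizers, let $R^*(\mathcal H)$ be the least $R$ for which some constant step size gives $\mathcal E_K\le\epsilon^2$ for all problems and schedulers satisfying Assumptions 1–3 with $h\in\mathcal H$. Throughout, $\rho:=\sigma/\epsilon$.

### 4.2 Theoretical Results

We begin with the guarantees.

**Theorem 1.** *Let Assumptions 1–3 hold, put $\theta=L\eta p\tau$, and suppose $\theta\le c/\sqrt M$. Then for every $K\ge1$,*

$$\mathcal E_K\le C\Big(\frac{M\Delta}{\eta K}+\mathcal N\Big),$$

*where $\mathcal N$ may be chosen as follows.*

- *(a) For every $h$: $\ \mathcal N=(\theta+M\theta^2)\sigma^2$.*
- *(b) If $\kappa(h_I)\le\kappa$ for all $I$: $\ \mathcal N=\kappa^2(L\eta+M\theta^2)\sigma^2$.*
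- *(c) If $h_I=\lambda_I\|\cdot\|$ with $\sum_I\lambda_I^2\le\lambda^2$: $\ \mathcal N=(L\eta+M\theta^2)\sigma^2+(\lambda\theta^2\sigma^2)^{2/3}$.*
- *(d) For every $h$, if the execution is order-preserving: $\ \mathcal N=L\eta(1+M\theta)\sigma^2$.*

In case (a), the usual noise term $L\eta\sigma^2$ is multiplied by $p$, which cancels the benefit of $p$ workers. Our main theorem shows that this loss is real.

**Theorem 2.** *Let $h_0$ be a proper, closed, sublinear and semialgebraic function that is not polyhedral. There is $\rho_0=\rho_0(h_0)$ with the following property. Whenever $\rho\ge\rho_0$ and $L\Delta\ge C\epsilon^2$, there is a problem satisfying Assumptions 1 and 2 with*

$$x=(z,u),\qquad h(x)=\lambda h_0(z),\qquad F(x;\xi)=f(x)-\xi\sigma\langle w,z\rangle,\qquad\|w\|=1,$$

*on which, under the sorted schedule, every point in the convex hull of the iterates of the first*

$$c\,L\Delta\sigma^2/\epsilon^4$$

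*rounds has $\|P(x)\|>\epsilon$. This holds for every $p$, every realization of the samples and every choice of a nonnegative step size for each commit.*

*With $\rho_0$ absolute, the same conclusion holds for the total variation $h_0(z)=\sum_i|z_{i+1}-z_i|$ in a suitable dimension $O(\rho^2)$, with $\lambda\le\sigma$.*

The next result covers polyhedral regularizers and bounded weights.

**Theorem 3.** *Let $p\ge8$, $\lambda\ge0$ and $\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. Suppose one constant step size gives $\mathcal E_K\le\epsilon^2$ after $R$ sorted rounds on all problems satisfying Assumptions 1 and 2 in which $h$ is zero, or is $\lambda'\|\cdot\|$ on one two-dimensional group with $\lambda'\le\lambda$. Then*

$$R\ge c\,\frac{L\Delta}{\epsilon^2}\,\rho\min\Big\{\rho,\sqrt{1+\lambda/\epsilon}\Big\}.$$

Together these theorems determine the round complexity. Let $\mathcal H(h_0)$ contain the regularizers whose terms $h_I$ are zero or positive multiples of $h_0$. Let $\mathcal G_\lambda$ contain the group lasso penalties of Theorem 1(c).

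**Corollary 1.** *Fix $M$, $T$ and a proper, closed, sublinear, semialgebraic $h_0$. If $\rho$ and $L\Delta/\epsilon^2$ are large enough, then for all $p\ge1$ and $\lambda\ge0$,*

$$R^*(\mathcal H(h_0))\asymp\frac{L\Delta}{\epsilon^2}\cdot\begin{cases}\rho^2/p+\rho,&h_0\text{ polyhedral},\\ \rho^2,&\text{otherwise},\end{cases}$$

$$R^*(\mathcal G_\lambda)\asymp\frac{L\Delta}{\epsilon^2}\Big(\frac{\rho^2}p+\rho\min\Big\{\rho,\sqrt{1+\lambda/\epsilon}\Big\}\Big).$$

*The implied constants depend only on $M$, $T$ and $h_0$.*

**Remark 1.** (Speedup from data parallelism) Linear speedup holds exactly while the term $\rho^2/p$ dominates. In that range $K\asymp\epsilon^{-4}$, with the other parameters fixed. The limits $p\asymp\rho$ and $p\asymp\sigma/\sqrt{\lambda\epsilon}$ then become $K^{1/4}$ and $K^{1/8}$. Theorem 1(d) gives $R=O(L\Delta\epsilon^{-2}(1+\rho^2/p))$, which allows $p\asymp K^{1/2}$.

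**Remark 2.** (Speedup from model parallelism) For $p=1$, Theorem 1(d) gives $R=O(L\Delta\epsilon^{-2}(\rho^2+M\tau))$ for every $h$ and every scheduler. If $M\tau\le\rho^2$, each of the $M$ workers computes $O(L\Delta\sigma^2/\epsilon^4)$ *block* gradients. This is the order of the number of *full* stochastic gradients that a serial method needs.

**Remark 3.** (Choice of metric) Zhu and Niu (2018) define the gradient mapping with parameter $\eta$ in place of $1/L$. That quantity need not converge with a constant minibatch. Let $h$ be the indicator of $[0,\infty)$ and let $F(x;\xi)=(1+2\xi)x$. After each serial step, $x^k\ge\eta$ with probability at least $1/2$, and their mapping then equals $1$. Their bound therefore fails as stated. A fixed parameter, as in Davis and Drusvyatskiy (2019), avoids this problem.

## 5 Examples

**A wedge.** The mechanism is visible in the cone $\{(b,v):|v|\le\alpha b\}$ with sample gradients $(\alpha\sigma,\mp\sigma)$. The mean gradient drives $b$ toward zero, but each sample pushes perpendicularly into one wall. Once the iterate reaches that wall, further samples of the same sign do nothing. A change of sign reduces $b$ by a fraction $O(\alpha^2)$. Progress is thus limited by the number of sign changes, which is at most two per sorted round for any $p$.

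**Separable penalties.** The $\ell_1$ norm, the elastic net and box constraints satisfy Theorem 1(b) with $\kappa=2$ in every dimension, taking coordinates as groups in Assumption 2.

**Curved penalties and cones.** Theorem 2 applies to the Euclidean and nuclear norms in dimension at least two, and to the cone of positive semidefinite matrices of size at least $2\times2$. In its construction, $\lambda$ and the linear part of $f$ grow like $\sigma^2/\epsilon$. Neither quantity affects the serial rate. For cone constraints the weight is immaterial.

**Fused lasso.** Total variation is polyhedral, so it permits speedup in each fixed dimension. By the last part of Theorem 2, no such guarantee is uniform in the dimension.

## 6 Related Work

Ghadimi et al. (2016) analyze nonconvex ProxSGD with large minibatches, and Davis and Drusvyatskiy (2019) remove that requirement. For smooth problems with sample-independent delays, linear speedup and sharp rates are given by Lian et al. (2015), Koloskova et al. (2022) and Mishchenko et al. (2022a). For composite problems with delay bound $D$, Xu et al. (2022) and Gao and Deng (2023) obtain $O(K^{-1/2}+D^2/K)$ when arriving gradients are unbiased.

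Mania et al. (2017) point out that the order of updates can depend on the samples. The closest work to ours is Dahan et al. (2026), which allows data-dependent and unbounded delays. For smooth nonconvex problems with gradients bounded by $G$, their momentum method has the delay term $(GL\Delta p/K)^{2/3}$. Under partial asynchrony, Theorem 1(b) gives such a term with $\sigma$ in place of $G$ and with a nonsmooth regularizer. They also treat constrained convex problems, using a different server update to which our lower bounds do not apply.

The difficulty of interleaving proximal steps with gradients that are not individually unbiased has been noted for shuffling methods (Mishchenko et al., 2022b; Gao et al., 2026) and federated learning (Yuan et al., 2021). Those works modify the algorithm. We are not aware of an earlier characterization of the regularizers that permit asynchronous speedup.

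Several of our tools have precedents. Lemma 2 is a proximal form of the Lipschitz property of polyhedral Skorokhod maps (Dupuis and Ishii, 1991), which Zheng and Lamperski (2022) and Singh et al. (2026) apply to dependent noise. Our proof uses the finite length of projection orbits (Güntürk and Thao, 2019). The wedge is the classical slow example for alternating projections. Lemma 9 adapts the zero-chain technique of Carmon et al. (2020) and Arjevani et al. (2023).

## 7 Concluding Remarks

We have determined the worst-case speedup of AsyB-ProxSGD when timing may depend on the samples. Assigning several workers to a block helps to an extent set by the geometry of the regularizer, and sometimes does not help at all. Assigning them to different blocks is safe for every convex regularizer. Our lower bounds concern servers that take a proximal step after every arrival, and do not cover servers that aggregate gradients first. We do not claim that the dependence on $M$ and $T$ is optimal.

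## A Auxiliary Lemmas

We use the following standard facts.

- Proximal maps are nonexpansive, so $P$ is $3L$-Lipschitz.
- For proper, closed and convex $\phi$, the quantity $\|y-\mathrm{prox}_{t\phi}(y)\|$ is nondecreasing in $t$, and its ratio to $t$ is nonincreasing (Beck, 2017, Theorem 10.9).
- For martingale differences $X_i$, Doob's inequality gives $\mathbb E\max_k\|\sum_{i\le k}X_i\|^2\le4\sum_i\mathbb E\|X_i\|^2$. In the scalar case, Davis's inequality gives $\mathbb E\max_k|\sum_{i\le k}X_i|\le C\,\mathbb E(\sum_iX_i^2)^{1/2}$.

The first lemma collects estimates for the proximal point method, in the spirit of Güler (1991).

**Lemma 1.** *Let $r^0=y$ and $r^k=\mathrm{prox}_{\eta\phi}(r^{k-1})$. For $k\ge1$:*

1. *$\phi(r^k)\le\phi(v)+(\|v-y\|^2-\|v-r^k\|^2)/(2\eta k)$ for all $v$.*
2. *$\|r^i-y\|\le2\|r^k-y\|$ for $i\le k$.*
3. *$\|y-\mathrm{prox}_{t\phi}(y)\|\le2\|r^k-y\|$ for $0<t\le\eta k$.*
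4. *$\|r^k-r^{k-1}\|\le2\|r^k-y\|/k$.*

*Proof.* Strong convexity of the proximal subproblem gives

$$2\eta(\phi(r^i)-\phi(v))\le\|v-r^{i-1}\|^2-\|v-r^i\|^2-\|r^i-r^{i-1}\|^2.\tag{2}$$

In particular $\phi(r^i)$ is nonincreasing, and summing (2) proves part 1. Part 1 at index $i$ with $v=r^k$ gives $\|r^k-r^i\|\le\|r^k-y\|$, which proves part 2.

For part 3 it suffices to take $t=\eta k$. Let $z=\mathrm{prox}_{t\phi}(y)$. Combining part 1 at $v=z$ with (2) for the step $y\mapsto z$ at $v=r^k$ gives $2\|r^k-z\|^2\le\|r^k-y\|^2$.

For part 4, let $k\ge2$ and $i=\lfloor k/2\rfloor$. The step lengths are nonincreasing by nonexpansiveness. Hence (2) and part 1 give

$$(k-i)\|r^k-r^{k-1}\|^2\le\eta(\phi(r^i)-\phi(r^k))\le\|r^k-y\|^2/(2i).$$

Finally, $2i(k-i)\ge k^2/4$. ∎

**Lemma 2.** *If $h$ is polyhedral, then $\kappa(h)<\infty$. If $h$ is a function of one variable, then $\kappa(h)\le2$.*

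*Proof.* In one dimension, $d_k=x^k-\bar x^k$ satisfies $d_k=t_k(d_{k-1}+e_k-e_{k-1})$ for some $t_k\in[0,1]$. Thus $d_k-e_k$ is a convex combination of $d_{k-1}-e_{k-1}$ and $-e_k$. This gives $\kappa\le2$.

Next we recall a fact of Güntürk and Thao (2019), with a short proof. For a finite family $\mathcal V$ of subspaces, there is $\Lambda$ such that every path of successive orthogonal projections onto members of $\mathcal V$, from $v$ to $v'$, has length at most $\Lambda(\|v\|^2-\|v'\|^2)^{1/2}$.

The fact is clear for one subspace. Suppose $\Lambda'$ works for all proper subfamilies. We may assume the path is orthogonal to $\bigcap\mathcal V$, where $\|u\|\le\mu\max_{V\in\mathcal V}\mathrm{dist}(u,V)$ for some $\mu$. Cut the path into minimal pieces that use every subspace, followed by a remainder. A piece from $u$ to $u'$ has length at most $(\Lambda'+1)(\|u\|^2-\|u'\|^2)^{1/2}$. A complete piece visits every subspace, so

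$$\|u\|\le\mu(\Lambda'+1)(\|u\|^2-\|u'\|^2)^{1/2}.$$

Each complete piece therefore contracts the norm by a fixed factor, and the total length is $O(\|v\|)$. The same inequality for the first piece finishes the induction. If no piece is complete, $\Lambda'$ applies directly.

Now let $h$ be polyhedral. Its domain splits into finitely many relatively open convex cells $E$, on each of which $h$ is affine and $\partial h$ is constant. The convex sets $E+\eta\,\partial h(E)$ partition the space. On each of them, $\mathrm{prox}_{\eta h}$ is affine, and its linear part is the orthogonal projection onto the direction space of $E$. These spaces form a finite family independent of $\eta$.

Interpolate linearly between the inputs $\bar a_k$ and $a_k$. The $k$-th iterate is continuous and piecewise affine in the interpolation parameter. Its derivative has the form $\sum_{i\le k}\Pi_k\cdots\Pi_i(e_i-e_{i-1})$, with projections $\Pi_i$ from this family. For a unit vector $v$, put $v_i=\Pi_i\cdots\Pi_kv$. The inner product of the derivative with $v$ is

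$$\langle v_k,e_k\rangle+\sum_{i<k}\langle v_i-v_{i+1},e_i\rangle\le(1+\Lambda)\max_{i\le k}\|e_i\|.$$

Integration gives $\kappa\le1+\Lambda$. ∎

**Lemma 3.** *For $h=\lambda\|\cdot\|$, the recursions of Definition 1 satisfy, over any finite horizon and for every $s>0$,*

$$\max_k\|x^k-\bar x^k\|^2\le C\Big(s^2+\max_k\|e_k\|^2+\frac{\eta\lambda}s\sum_k\|e_k\|^2\Big).$$

*Proof.* Let $d_k=x^k-\bar x^k$ and $u_k=d_k-e_k$. Then $u_k=u_{k-1}-\eta\lambda(q-\bar q)$, where $q$ and $\bar q$ are subgradients of the norm at $x^k$ and $\bar x^k$. We have

$$\langle q-\bar q,d_k\rangle=(\|x^k\|+\|\bar x^k\|)(1-\langle q,\bar q\rangle)\ge\tfrac12\|d_k\|\,\|q-\bar q\|^2 .$$

If $\|d_k\|>s$, it follows that

$$\|u_k\|^2-\|u_{k-1}\|^2\le-2\eta\lambda\langle q-\bar q,d_k-e_k\rangle\le\eta\lambda\|e_k\|^2/s .$$

Otherwise $\|u_k\|\le s+\|e_k\|$. Summing from the last index of the second kind proves the lemma. ∎

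## B Convergence Analysis for AsyB-ProxSGD

We compare the execution with a noiseless recursion on two time scales. Fix an integer $Q\ge1$ and set

$$H=3\tau Q,\qquad W_0=2p\tau,\qquad W=QW_0,\qquad\gamma=\eta W_0,\qquad\Gamma=\eta W .$$

*Window* $m$ is $[S_{mH},S_{(m+1)H}]$. It consists of $Q$ *short windows*, which are the windows obtained with $Q=1$.

Every job pending during window $m$ has its number in $[mH,(m+1)H+T)$. There are at most $2W$ such jobs per block. All jobs numbered in $[mH+T,(m+1)H)$ commit within the window. Hence the number $k_I$ of commits to group $I$ in the window lies in $[W,2W]$. Moreover, a job that commits in short window $l$ reads the model and starts within short windows $l-1$ and $l$.

Let $y^m$ be the model at the beginning of window $m$. Within this window, let $x_I^k$ be the value of group $I$ after $k$ commits. Write the $k$-th committed gradient as $\nabla_If(y^m)+\beta_I^k+\zeta_I^k$, where $\beta_I^k=\nabla_If(\hat x)-\nabla_If(y^m)$ and $\zeta_I^k$ is the sampling noise. The reference recursion is

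$$r_I^0=y_I^m,\qquad r_I^k=\mathrm{prox}_{\eta h_I}\big(r_I^{k-1}-\eta\nabla_If(y^m)\big).$$

Lemma 1 applies to it with $\phi=h_I+\langle\nabla_If(y^m),\cdot\rangle$. With $k$ ranging up to $k_I$, define

$$A_I=\|r_I^{k_I}-y_I^m\|,\qquad B_I=\eta\sum_k\|\beta_I^k\|,$$

$$D_I=\max_k\|x_I^k-r_I^k\|,\qquad\Omega_I=\max_k\|x_I^k-y_I^m\| .$$

Let $A_m^2=\sum_IA_I^2$ and $\mathsf A=\sum_{m<J}\mathbb EA_m^2$, where $J$ is the number of windows considered. Define $B_m,D_m,\Omega_m$ and $\mathsf B,\mathsf D,\mathsf O$ in the same way. Write $\omega_{l,I}$ and $\omega_l$ for the quantities $\Omega$ of short window $l$, with $\omega_{-1}=0$, and put $\mathsf w=\sum_{l<JQ}\mathbb E\omega_l^2$. These expectations are finite, because only boundedly many events occur before $S_{JH}$.

### B.1 Milestone Lemmas

**Lemma 4 (Descent).** *If $L\Gamma\le1/8$, then $\mathsf A\le16\Gamma\Delta+16\mathsf D$ and $\mathsf O\le8\mathsf A+2\mathsf D$.*

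**Lemma 5 (Staleness).** $\mathsf B\le40ML^2\Gamma\gamma\,\mathsf w+8L^2\Gamma^2\mathsf O$.

**Lemma 6 (Tracking).** *We always have $\mathsf D\le C(\mathsf B+J\Gamma^2\sigma^2)$ and*

$$\mathsf D\le\mathsf A/64+\mathsf w+C(\mathsf B+JV_a),\qquad V_a=\Gamma\gamma\sigma^2.$$

*In cases (b), (c) and (d) of Theorem 1, we have $\mathsf D\le C(\mathsf B+JV)$ with $V$ equal to, respectively,*

$$V_b=\kappa^2(\eta\Gamma+\gamma^2)\sigma^2,\qquad V_c=(\eta\Gamma+\gamma^2)\sigma^2+(\lambda\Gamma\gamma^2\sigma^2)^{2/3},\qquad V_d=\eta\Gamma\sigma^2 .$$

### B.2 Proof of Theorem 1

Since $L\gamma=2\theta$ is small, we can choose $Q$ with $c_1/2\le L\Gamma\le c_1$ for a small absolute constant $c_1$. Let $J=\lceil K/(pMH)\rceil$, so that the first $J$ windows contain the first $K$ commits.

First apply the three lemmas to the $JQ$ short windows, for which $\mathsf O=\mathsf w$. They give

$$\mathsf w\le C(\gamma\Delta+ML^2\gamma^2\mathsf w+JQV_0),$$

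where $V_0=\gamma^2\sigma^2$ in cases (a)–(c), and $V_0=\eta\gamma\sigma^2$ in case (d). The step size condition lets us absorb the middle term, so

$$\mathsf w\le C(\gamma\Delta+JQV_0).\tag{3}$$

Now apply the lemmas to the long windows. By (3) and $ML^2\gamma^2\le1$,

$$ML^2\Gamma\gamma\,\mathsf w\le C(\Gamma\Delta+JMV_0).$$

In case (a), the additional term satisfies $\mathsf w\le C(\Gamma\Delta+JV_a)$. The terms $\mathsf A/64$ and $L^2\Gamma^2\mathsf O$ are absorbed using Lemma 4. We obtain

$$\mathsf A+\mathsf O\le C\big(\Gamma\Delta+J(V+MV_0)\big).\tag{4}$$

Lemma 1(3) and $\Gamma\le1/L$ give $\|P(y^m)\|\le2A_m/\Gamma$. Every iterate in window $m$ therefore has $\|P\|\le2A_m/\Gamma+3L\Omega_m$. A window contains at most $\min\{K,2WM\}\le CK/J$ of the first $K$ commits. Hence

$$\mathcal E_K\le C\,\frac{\mathsf A+\mathsf O}{J\Gamma^2}\le C\Big(\frac\Delta{J\Gamma}+L^2(V+MV_0)\Big).$$

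Finally, $J\Gamma\ge2\eta K/(3M)$, and $L^2(V+MV_0)\le C\mathcal N$ in each case. ∎

### B.3 Proof of Corollary 1

With $K=pMR$, the first term in Theorem 1 equals $L\Delta\tau/(\theta R)$. For fixed $M$, $T$ and $\kappa$, we can make $C\mathcal N\le\epsilon^2/2$ by taking $1/\theta$ of order

- $\rho^2$ in case (a);
- $\rho^2/p+\rho$ in case (b);
- $\rho^2/p+\rho\sqrt{1+\lambda/\epsilon}$ in case (c).

Together with Lemma 2, these choices give all the upper bounds.

Arjevani et al. (2023) prove that, for $h=0$ and $\epsilon\le c\sqrt{L\Delta}$, every randomized method needs $cL\Delta\sigma^2/\epsilon^4$ stochastic gradients in the worst case to output $x$ with $\mathbb E\|\nabla f(x)\|\le\epsilon$. Place their instance in one group, run the workers in lockstep, and output a uniformly random iterate. This gives $pR\ge cL\Delta\sigma^2/\epsilon^4$, which suffices when $p<8$. The remaining terms follow from Theorems 2 and 3, taking $\lambda=0$ in the polyhedral case. ∎

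### B.4 Proof of Milestone Lemmas

*Proof of Lemma 4.* The bound on $\mathsf O$ follows from Lemma 1(2). Let $z^0=x^0$, and let $z^{m+1}=(r_I^{k_I})_I$ be the reference endpoint of window $m$. Then $\|z^m-y^m\|\le D_{m-1}$, where $D_{-1}=0$.

Apply Lemma 1(1) to each group with $v=z_I^m$, and use $\Gamma\le\eta k_I\le2\Gamma$. Linearizing $f$ at $y^m$ then gives

$$\Psi(z^{m+1})-\Psi(z^m)\le\frac{D_{m-1}^2}{2\Gamma}-\frac{\|z^{m+1}-z^m\|^2}{4\Gamma}+\frac L2(A_m^2+D_{m-1}^2).$$

Since $\|z^{m+1}-z^m\|^2\ge A_m^2/2-D_{m-1}^2$, the right side is at most $(D_{m-1}^2-A_m^2/16)/\Gamma$. Sum over $m$. ∎

*Proof of Lemma 5.* Consider a commit to block $j$ in short window $l$, inside window $m$. Let $y'$ be the model at the beginning of that short window. The pulled model satisfies $\|\hat x-y'\|^2\le\omega_l^2+4\omega_{l-1}^2$, so

$$\|\beta_j^k\|^2\le2L^2(\omega_l^2+4\omega_{l-1}^2)+2\|\nabla_jf(y')-\nabla_jf(y^m)\|^2 .$$

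The sum over all commits in the short window is at most

$$4W_0L^2\big[M(\omega_l^2+4\omega_{l-1}^2)+\Omega_m^2\big].$$

Sum over $l$ and $m$, and use $B_m^2\le2W\eta^2\sum_{j,k}\|\beta_j^k\|^2$. ∎

*Proof of Lemma 6.* Fix a window and a group, and drop the subscript $I$ except on $\sigma_I$ and $\lambda_I$. Each bound below is then summed over groups and windows.

Let $Z^2$ be the sum of $\|\zeta\|^2$ over the jobs of this block numbered in $[mH,(m+1)H+T)$. Then $\mathbb EZ^2\le2W\sigma_I^2$. Nonexpansiveness gives $D\le B+\eta\sqrt{2W}Z$, which proves the first bound.

**Cases (a) and (d).** Put $d^k=x^k-r^k$. From $\|d^k\|\le\|d^{k-1}-\eta\zeta^k-\eta\beta^k\|$ we get

$$D^2\le2\eta\max_k\Big|\sum_{i\le k}\langle d^{i-1},\zeta^i\rangle\Big|+2DB+2B^2+2\eta^2Z^2.\tag{5}$$

For each job, let $s$ count the commits to this block in the window before the job starts, with $s=0$ if it started earlier. Write $s(i)$ for this count for the $i$-th committed job.

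Let $U$ be the running sum of $\langle d^s,\zeta\rangle$ over jobs, in the order in which they start. Since $d^s$ is known before $\zeta$ is drawn, $U$ is a martingale. Davis's inequality gives $\mathbb E\max|U|\le C\,\mathbb E[DZ]$. Just after the $k$-th commit,

$$\sum_{i\le k}\langle d^{i-1},\zeta^i\rangle=U-\sum_{\text{pending}}\langle d^s,\zeta\rangle+\sum_{i\le k}\langle d^{i-1}-d^{s(i)},\zeta^i\rangle.\tag{6}$$

In an order-preserving execution the last two sums vanish. Then (5) and Young's inequality give $\mathbb ED^2\le C(\mathbb EB^2+\eta\Gamma\sigma_I^2)$, which proves (d).

In general, the pending sum is at most $\sqrt p\,DZ$ in absolute value. Let $\bar\omega^2$ be the sum of $\omega_{l,I}^2$ over the short windows inside this window. A job spans at most two short windows, so

$$i-s(i)\le4W_0,\qquad\sum_i\|x^{i-1}-x^{s(i)}\|^2\le CW_0\bar\omega^2 .$$

By Lemma 1(2), $\|r^{i-1}-r^{s(i)}\|\le4A$. For $i>8W_0$, Lemma 1(4) improves this to $32W_0A/i$. Hence $\sum_i\|r^{i-1}-r^{s(i)}\|^2\le CW_0A^2$.

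The last sum in (6) is thus at most $C\sqrt{W_0}\,Z(A+\bar\omega)$ in absolute value. Young's inequality in (5) now gives

$$\mathbb ED^2\le\mathbb EA^2/64+\mathbb E\bar\omega^2+C(\mathbb EB^2+\Gamma\gamma\sigma_I^2),$$

which proves (a).

**Case (b).** Let $\tilde x^k$ be the reference recursion with the noises $\zeta^k$ added to its gradients. Then $\|x^k-\tilde x^k\|\le B$.

Let $\bar\zeta^1,\bar\zeta^2,\dots$ be the noises of this block's jobs that start after the window begins, in starting order. They are martingale differences. Let $\Sigma_k$ be the sum of the pending noises just after commit $k$, with $\Sigma_0$ taken at the beginning of the window. Then

$$\sum_{i\le k}\zeta^i=\sum_{i\le k'}\bar\zeta^i+\Sigma_0-\Sigma_k\quad\text{for some }k'\le2W\text{ with }|k'-k|\le p.\tag{7}$$

Throughout short window $l$, the norm of the pending sum is at most $\mu_l$, the sum of $\|\zeta\|$ over the $2W_0$ jobs numbered in $[3\tau l,3\tau l+4\tau)$. Centering each norm at its conditional mean gives $\mu_l\le2W_0\sigma_I+|Y_l|$, where $\mathbb EY_l^2\le2W_0\sigma_I^2$. Bounding the maximum of the $Q$ values $Y_l^2$ by their sum yields

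$$\mathbb E\mu_l^2\le CW_0^2\sigma_I^2,\qquad\mathbb E\max_l\mu_l^2\le C(W_0^2+W)\sigma_I^2.\tag{8}$$

By (7), (8) and Doob's inequality,

$$\eta^2\,\mathbb E\max_k\Big\|\sum_{i\le k}\zeta^i\Big\|^2\le C(\eta\Gamma+\gamma^2)\sigma_I^2 .$$

Definition 1, applied to $\tilde x$ and $r$, proves (b).

**Case (c).** Let $\bar x^k$ be the reference recursion with the noises $\bar\zeta^k$ added. Inequality (5) holds for $\bar x$ with $B=0$, and its sum is a martingale. As in case (d),

$$\mathbb E\max_{k\le2W}\|\bar x^k-r^k\|^2\le C\eta\Gamma\sigma_I^2 .$$

Now compare $\tilde x$ with $\bar x$. By (7), their cumulative input difference satisfies

$$\|e_k\|\le\eta\Big(\|\Sigma_0\|+\|\Sigma_k\|+\sum_{|i-k|\le p}\|\bar\zeta^i\|\Big).$$

Each short window has at most $2W_0$ commits, so (8) gives $\mathbb E\sum_k\|e_k\|^2\le CW\gamma^2\sigma_I^2$. The maximal bounds from case (b) give $\mathbb E\max_k\|e_k\|^2\le C(\eta\Gamma+\gamma^2)\sigma_I^2$.

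Apply Lemma 3 with $s^3=\lambda_I\Gamma\gamma^2\sigma_I^2$, or let $s\downarrow0$ if this is zero. Hölder's inequality $\sum_I(\lambda_I\sigma_I^2)^{2/3}\le(\lambda\sigma^2)^{2/3}$ completes the proof. ∎

## C Lower Bounds for AsyB-ProxSGD

We first isolate the property of the wedge that slows the algorithm.

**Definition 2 (Channel).** A proper, closed, sublinear $h$ has a *$(\sigma,\beta)$-channel* if there are a vector $g$, a subspace $\mathcal S$, orthonormal $\nu,w\in\mathcal S$ and $a_+,a_-\in\mathcal S\cap\nu^\perp$ satisfying the conditions below. Here $\tilde h=h-\langle g,\cdot\rangle$, $\Pi_{\mathcal S}$ is the orthogonal projection, and we write $z\in\mathcal S$ as $b\nu+z_\perp$ with $z_\perp\perp\nu$.

- (C1) $\tilde h(z)\ge\tilde h(\Pi_{\mathcal S}z)\ge0$ for all $z$, and $\tilde h(\nu)=0$.
- (C2) $\tilde h(z)\ge2\sigma\|z_\perp\|-16\beta b$ for all $z\in\mathcal S$ with $b>0$.
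- (C3) $\tilde h(\nu+a_\pm)\le\pm\sigma\langle w,a_\pm\rangle-\beta$.

### C.1 Milestone Lemmas

**Lemma 7 (Existence of channels).** *Let $h_0$ be as in the first part of Theorem 2. If $\beta/\sigma>0$ is small enough in terms of $h_0$, then some $\lambda h_0$ has a $(\sigma,\beta)$-channel. If $\beta/\sigma\le c$, so does a multiple $\lambda\le\sigma$ of the total variation, in some dimension at most $(\sigma/\beta)^2$.*

**Lemma 8 (Motion in a channel).** *Let $h$ have a $(\sigma,\beta)$-channel with $\alpha:=32\beta/\sigma\le1/4$, and let*

$$\mathcal C=\{z\in\mathcal S\cap\mathrm{dom}\,h:\ b>0,\ \|z_\perp\|\le\alpha b\}.$$

*Consider steps $z^+=\mathrm{prox}_{\eta\tilde h}(z+\eta(\xi\sigma w-\beta'\nu))$ with arbitrary $\eta>0$, $\beta'\le\beta$ and $\xi=\pm1$. These steps preserve $\mathcal C$. From a point of $\mathcal C$, any run of steps with the same $\xi$ multiplies $b$ by at least $1-\alpha^2$. A step with $\beta'\le0$ does not decrease $b$.*

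The last lemma forces the iterate to travel down the channel many times. Let $b_i=6$ for even $i$ and $b_i=3$ for odd $i$.

**Lemma 9 (Gated chain).** *There is an absolute constant $L_0\ge1$ such that for every $N\ge2$ some function $\bar f(u,b)$ on $\mathbb R^{N+1}\times\mathbb R$ has an $L_0$-Lipschitz gradient and satisfies:*

1. *$\bar f(0,6)-\inf\bar f\le7N$.*
2. *$\nabla_u\bar f\le0$ coordinatewise, $|\partial_b\bar f|\le3$, and $\partial_b\bar f\le0$ for $b\le2$.*
3. *If $u_j=0$ for all $j>i$, then $\partial_{u_j}\bar f=0$ for all $j>i+1$, and also for $j=i+1$ unless $|b-b_i|<1$.*
4. *If $u\ge0$ and $u_N=0$, then $\|\nabla\bar f\|>1/10$.*

### C.2 Proof of Theorem 2

Set $\beta=60\epsilon$, $\ell=20L_0\epsilon/L$ and $N=\lfloor\Delta/(140\epsilon\ell)\rfloor\ge2$. Take the channel of Lemma 7, with $\rho_0$ large enough that $\alpha=1920/\rho\le1/4$. With $b=\langle\nu,z\rangle$, define

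$$f(z,u)=-\langle g,z\rangle+20\epsilon\ell\,\bar f(u/\ell,b/\ell),\qquad x^0=(6\ell\nu,0).$$

Assumptions 1 and 2 follow from Lemma 9 and (C1). Any further blocks are left unused. A commit acts on $z$ as in Lemma 8, with $\beta'=20\epsilon\,\partial_b\bar f\le\beta$ evaluated at the beginning of the round. A commit with zero step size does nothing.

**Progress is slow.** A sorted round has at most two runs of equal signs. Throughout the round, $b$ therefore stays above $1-2\alpha^2$ times its initial value. If the round begins with $b\le2\ell$, then $b$ does not decrease. Hence $b\ge\ell$ always. Also, $u$ is coordinatewise nondecreasing.

By Lemma 9(3), the largest index of a nonzero coordinate of $u$ grows by at most one per round. It can grow from $i$ to $i+1$ only in a round that begins with $|b/\ell-b_i|<1$. For each even $i\le N-2$, the value $b$ must thus fall from above $5\ell$ to below $4\ell$ before the next increase. This takes at least $1/(10\alpha^2)$ rounds.

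Consequently, for at least $\lfloor N/2\rfloor/(10\alpha^2)\ge cL\Delta\sigma^2/\epsilon^4$ rounds, all iterates lie in the convex set

$$\mathcal X=\{(z,u):\ z\in\mathcal S,\ b\ge\ell,\ u\ge0,\ u_N=0\}.$$

**No point of $\mathcal X$ is nearly stationary.** Suppose $x\in\mathcal X$ has $\|P(x)\|\le\epsilon$. Let $\beta'=20\epsilon\,\partial_b\bar f$ at $x$, and let $z^+=\mathrm{prox}_{\tilde h/L}(z-\beta'\nu/L)$. By (C1), $z^+\in\mathcal S$. Thus

$$P(x)=(\beta'\nu+q,\ \nabla_uf)\quad\text{with }q\in\mathcal S\cap\partial\tilde h(z^+).$$

We have $\|q_\perp\|\le\epsilon$ and $b^+\ge\ell-\epsilon/L>0$. Sublinearity gives $\langle q,\nu\rangle\le\tilde h(\nu)=0$. With (C2), it also gives

$$\langle q,\nu\rangle b^++\epsilon\|z_\perp^+\|\ge\langle q,z^+\rangle=\tilde h(z^+)\ge\frac\epsilon{2\sigma}\tilde h(z^+)\ge\epsilon\|z_\perp^+\|-\frac{\alpha\epsilon}4b^+ .$$

So $|\langle q,\nu\rangle|\le\alpha\epsilon/4$, and $20\epsilon\|\nabla\bar f\|=\|(\beta',\nabla_uf)\|<2\epsilon$. This contradicts Lemma 9(4). ∎

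### C.3 Proof of Theorem 3

Our three instances use only the first block, which commits first in each turn. We may therefore take $M=1$. All three start at the origin. Put $\bar\eta=p\eta$.

**Small steps are slow.** Take $h=0$ and no noise. Let $f'(u)=-2\epsilon$ for $u\le\Delta/(4\epsilon)$, after which $f'$ rises with slope $L$ until it reaches zero. The iterate advances by $2\epsilon\bar\eta$ per round on the linear part, so

$$R\ge\Delta/(8\bar\eta\epsilon^2).\tag{9}$$

**Large steps oscillate.** Take $h=0$ and $F(v;\xi)=f(v)-\xi\sigma v$, where $f'(v)$ is $Lv$ clipped to $[-\sigma/2,\sigma/2]$. Each round has $n\ge p/2\ge4$ consecutive equal increments of magnitude at least $\eta\sigma/2$. At most $n/4+1\le n/2$ of the resulting iterates have $|v|<n\eta\sigma/16$. Hence at least a quarter of all iterates have $|v|\ge\bar\eta\sigma/32$. Since $\epsilon<\sigma/4$, this forces

$$\bar\eta\sigma\le64\epsilon/L.\tag{10}$$

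**Curvature turns oscillation into bias.** For $\lambda>0$, let $\lambda'=\min\{\lambda,c_2\sigma^2/\epsilon\}$ with a small absolute constant $c_2$. For $x=(b,v)$, take

$$h(x)=\lambda'\|x\|,\qquad F(x;\xi)=\tfrac L2\|x\|^2-\lambda'b-\xi\sigma v .$$

Then $P(x)=Lx$. With $q^k$ the subgradient of the norm at $x^k$ selected by the proximal step,

$$b^k-b^{k-1}=\eta\big(\lambda'(1-q_1^k)-L\hat b\big),\qquad v^k-v^{k-1}=\eta\big(\xi\sigma-\lambda'q_2^k-L\hat v\big).\tag{11}$$

Let $y^t$ be the model after $t$ rounds. The proximal map of $\lambda'(\|x\|-b)$ fixes the origin. So for every iterate $x^k$ of round $t$,

$$\|y^{t+1}\|\le\|x^k\|+\bar\eta(\sigma+L\|y^t\|).$$

By (10), $L\bar\eta\le1/2$, and averaging gives $R^{-1}\sum_{t\le R}\|y^t\|\le C\epsilon/L$.

Choose $R'\in[R/2,R]$ with $\|y^{R'}\|\le C\epsilon/L$, and let $\mathrm{av}$ denote the average over the first $pR'$ commits. Then $\mathrm{av}\|x\|^2\le2\epsilon^2/L^2$ and $\mathrm{av}\|\hat x\|\le C\epsilon/L$. By (9), $\bar\eta R'\ge1/L$.

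Sum the first equation of (11) and use $q_2^2\le2(1-q_1)$. This gives $\mathrm{av}\,q_2^2\le C\epsilon/\lambda'$. Since $|v^k|=|q_2^k|\,\|x^k\|$, the Cauchy–Schwarz inequality yields

$$\mathrm{av}|v|\le C(\epsilon/L)\sqrt{\epsilon/\lambda'}.\tag{12}$$

Each round contains $2n$ consecutive commits of one sign, where now $n=\lfloor p/4\rfloor\ge p/8$. Pair the $i$-th of these iterates with the $(i+n)$-th, and sum the second equation of (11) between them. Averaging over pairs and rounds gives

$$\bar\eta\sigma/8\le8\,\mathrm{av}|v|+\bar\eta\,\mathrm{av}\big(\lambda'|q_2|+L|\hat v|\big)\le8\,\mathrm{av}|v|+C\bar\eta\big(\sqrt{\lambda'\epsilon}+\epsilon\big).$$

The last term is at most $\bar\eta\sigma/16$ when $c_2$ and $\epsilon/\sigma$ are small. By (12), $\bar\eta\sigma\le C(\epsilon/L)\sqrt{\epsilon/\lambda'}$. Substituting this bound and (10) into (9) proves the theorem. ∎

### C.4 Proof of Milestone Lemmas

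*Proof of Lemma 7.* The function $h_0$ is the support function of $\mathcal K=\partial h_0(0)$, which is closed, convex, semialgebraic and not a polyhedron. Work in the affine hull of $\mathcal K$, with direction space $\mathcal S$. By semialgebraic stratification (Bochnak et al., 1998, Chapter 9), the boundary of $\mathcal K$ contains a dense finite union of connected $C^2$ hypersurfaces, each open in the boundary.

Suppose all of them had zero second fundamental form. The boundary would then lie in finitely many supporting hyperplanes. Every segment from an interior point to an exterior point crosses the boundary, so $\mathcal K$ would be the intersection of the corresponding half-spaces. This is a contradiction.

Hence there are a boundary point $g_0$ and a unit outer normal $\nu$ such that, near $g_0$,

$$\mathcal K=\{g_0+y-t\nu:\ y\in\mathcal S\cap\nu^\perp,\ t\ge\varphi(y)\}.$$

Here $\varphi$ is convex and $C^2$, with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)\ne0$. Let $w$ be a unit eigenvector for the largest eigenvalue $\mu>0$ of this Hessian. For all small $\delta>0$,

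$$\varphi(\pm\delta w)\ge\mu\delta^2/4,\qquad\varphi(y)\le4\mu\delta^2\ \text{ for }\|y\|\le2\delta .$$

Set

$$\delta=\frac{4\beta}{\mu\sigma},\qquad\lambda=\frac\sigma\delta,\qquad g=\lambda g_0,\qquad a_\pm=\nabla\varphi(\pm\delta w).$$

Then $\tilde h$ is the support function of $\lambda(\mathcal K-g_0)\subset\mathcal S$, which gives (C1). This set contains $y-16\beta\nu$ for all $y\in\mathcal S\cap\nu^\perp$ with $\|y\|\le2\sigma$, which gives (C2). Finally, $\nu+a_\pm$ is an outer normal of $\mathcal K$ at $g_0\pm\delta w-\varphi(\pm\delta w)\nu$. Therefore

$$\tilde h(\nu+a_\pm)=\pm\sigma\langle w,a_\pm\rangle-\lambda\varphi(\pm\delta w),$$

which gives (C3).

For total variation, choose $m=2k+1\ge3$ with $\beta\le\sigma/\sqrt m\le8\beta$. Let $\mathcal S$ be spanned by

$$\nu=\frac{(-\mathbf 1_k,0,\mathbf 1_k)}{\sqrt{2k}},\qquad w=\frac{(-\mathbf 1_k,2k,-\mathbf 1_k)}{\sqrt{2km}} .$$

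The projection $\Pi_{\mathcal S}$ averages the first $k$ coordinates, averages the last $k$, and subtracts the overall mean. It does not increase total variation. With $\lambda=\sigma\sqrt{2k/m}$, we have

$$\lambda h_0(b\nu+vw)=2\sigma\max\{|v|,\,|b|/\sqrt m\}.$$

Conditions (C1)–(C3) hold with $g=2\sigma\nu/\sqrt m$ and $a_\pm=\pm w/\sqrt m$. ∎

*Proof of Lemma 8.* Conditions (C2) and (C3) imply $\sigma\|a_\pm\|\le15\beta$, so $\|a_\pm\|\le\alpha/2$. By (C1), projecting onto $\mathcal S$ cannot increase the proximal objective, so $z^+\in\mathcal S$. Write

$$z^+-z=\eta(\xi\sigma w-\beta'\nu-q),\qquad q\in\partial\tilde h(z^+).$$

Sublinearity gives $\langle q,\cdot\rangle\le\tilde h$, with equality at $z^+$. In particular $\langle q,\nu\rangle\le0$. Thus $b^+\ge b-\eta\beta'$, which proves the last claim. By (C3),

$$\langle\nu+a_\xi,\,z^+-z\rangle\ge\eta(\beta-\beta')\ge0.\tag{13}$$

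To prove invariance, let $z\in\mathcal C$. Suppose first that $b^+>0$ and $\|z_\perp^+\|>\alpha b^+$, and put $e=z_\perp^+/\|z_\perp^+\|$. By (C2),

$$\langle q,e\rangle\ge\tilde h(z^+)/\|z_\perp^+\|\ge2\sigma-16\beta/\alpha=3\sigma/2 .$$

Therefore $\langle e-\alpha\nu,z^+-z\rangle\le\eta(\alpha\beta-\sigma/2)<0$. This contradicts $\langle e-\alpha\nu,z^+\rangle>0\ge\langle e-\alpha\nu,z\rangle$. So $z^+\in\mathcal C$ whenever $b^+>0$.

The point $z^+$ is continuous in $\eta$ and tends to $z$ as $\eta\downarrow0$. At a first value of $\eta$ with $b^+=0$, we would thus have $z^+=0$. This contradicts (13), because $\langle\nu+a_\xi,z\rangle>0$. Hence $\mathcal C$ is invariant.

On $\mathcal C$ we have $|\langle a_\xi,z\rangle|\le\alpha^2b/2$. Summing (13) along a run gives

$$(1+\alpha^2/2)\,b_{\rm end}\ge(1-\alpha^2/2)\,b_{\rm start},$$

and so $b_{\rm end}\ge(1-\alpha^2)b_{\rm start}$. ∎

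*Proof of Lemma 9.* Let $s(t)=\sin^2t$ on $[0,\pi/2]$, extended by $0$ to the left and by $1$ to the right. Then $s'\ge0$, $(s')^2=4s(1-s)$, and $s'$ is $2$-Lipschitz. Put $s_0=1$ and $s_j=s(u_j)$. Define

$$\pi_i=s_i\prod_{j=i+1}^N(1-s_j),\qquad\chi(r)=(1-r^2)_+^2,$$

$$\psi_i=\sqrt{1+(b-b_i)^2}-\chi(b-b_i)\tanh u_{i+1},$$

$$\bar f=-6\sum_{j=1}^Ns_j+\Phi,\qquad\Phi=\sum_{i=0}^N\pi_i\psi_i .$$

Here $\pi_i$ is the probability that $i$ is the last success among independent trials with success probabilities $s_0,\dots,s_N$. In particular, $\sum_i\pi_i=1$. Since $|\chi'|\le2$, we have $\psi_i\ge0$, $|\psi_i-\psi_{i'}|\le5$, $|\partial_b\psi_i|\le3$ and $\|\nabla\psi_i\|\le4$.

Regard $\Phi$ as a multilinear function of $s_1,\dots,s_N$. Then $\partial_{s_j}\Phi$ equals $\prod_{k>j}(1-s_k)$ times the difference between $\psi_j$ and an average of $\psi_0,\dots,\psi_{j-1}$. The weights of this average depend only on $s_1,\dots,s_{j-1}$. Hence $|\partial_{s_j}\Phi|\le5$, and

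$$\partial_{u_j}\bar f=-(6-\partial_{s_j}\Phi)\,s'(u_j)-\pi_{j-1}\,\chi(b-b_{j-1})\,\mathrm{sech}^2u_j,\tag{14}$$

with the first term absent for $j=N+1$. Parts 1–3 follow from these formulas.

For part 4, suppose $\|\nabla\bar f\|\le1/10$. By (14), $\sum_{j\le N}s'(u_j)^2\le1/100$, so $\sum_{j\le N}\min\{s_j,1-s_j\}\le1/200$. Let $i<N$ be the last index with $s_i>1/2$. Then $\pi_i\ge0.995$ and $0\le u_{i+1}\le0.1$. If $|b-b_i|\le1/2$, equation (14) gives $|\partial_{u_{i+1}}\bar f|>1/2$. Otherwise

$$|\partial_b\bar f|\ge0.995\,(1/\sqrt5-0.2)-3\cdot0.005>1/5 .$$

Both cases are contradictions.

It remains to bound the Hessian. The gradient is locally Lipschitz, so an almost-everywhere bound suffices. The Hessian is the sum of four terms.

- The average $\sum_i\pi_i\nabla^2\psi_i$ has norm at most $C$.
- The diagonal matrix with entries $s''(u_j)(\partial_{s_j}\Phi-6)$ has norm at most $22$.
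- The mixed term is $X+X^\top$, where row $j$ of $X$ is $s'(u_j)\sum_i(\partial_{s_j}\pi_i)\nabla\psi_i$. This row has norm at most $8s'(u_j)\prod_{k>j}(1-s_k)$. Thus $\|X\|_F^2\le256\sum_j\pi_j\le256$.
- The remaining matrix has off-diagonal entries $s'(u_j)s'(u_k)\,\partial_{s_j}\partial_{s_k}\Phi$. For $j<k$, the square of this entry is at most $400\,s_js_k\prod_{l>j,\,l\ne k}(1-s_l)$. That is $400$ times the probability that $j$ and $k$ are the last two successes. The squared Frobenius norm is therefore at most $800$.

None of these bounds depends on $N$. ∎
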